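# Urn processes at the boundary of the Morse–Smale class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider three-color urn processes whose urn function is smooth and gives every color positive probability. Given a finite network of hyperbolic saddles and saddle connections of the mean vector field, we determine which of its subsets are limit sets of the urn with positive probability. A simple closed polycycle is such a set if and only if some trajectory spirals to it more slowly than $e^{-t/2}$. For a loop at a saddle with eigenvalues $-\alpha<0<\beta$, this holds when $0<\alpha-\beta<\frac12$ and fails when $\alpha-\beta>\frac12$. We then follow a stable cycle into a nondegenerate homoclinic bifurcation, all other recurrence being hyperbolic. If $\alpha-\beta<\frac12$, the probability of approaching the cycle has a positive limit. If $\alpha-\beta>\frac12$, it has order $(\log 1/\varepsilon)^{-\theta}$ at distance $\varepsilon$ from the bifurcation, where $\theta=\log 2/\log(1+\frac1{2\beta})$.

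## 0. Introduction

Let $\Delta$ be the triangle of probability vectors on three colors, regarded as a subset of the plane, and let $f:\Delta\to\operatorname{Int}(\Delta)$ be $C^\infty$. An urn holding $n$ balls in proportions $x_n$ receives a ball whose color has law $f(x_n)$. Thus

$$x_{n+1}-x_n=\frac{F(x_n)+U_{n+1}}{n+1},\qquad F=f-\mathrm{Id}.\tag{1}$$

The $U_{n+1}$ are bounded martingale differences, whose conditional covariance is a smooth positive definite function of $x_n$. These assumptions hold throughout, and the initial composition is fixed. We write $\Phi$ for the flow of $F$, $L$ for the limit set of $\{x_n\}$, and $\mathbf p(\Lambda)=P(L=\Lambda)$.

Benaïm and Hirsch (1995a) proved that if $F$ is Morse–Smale, then $\mathbf p$ charges exactly the stable equilibria and cycles. They conjectured that $\mathbf p$ varies continuously inside the Morse–Smale class. We ask what happens at its boundary: *if a stable cycle is deformed until it collides with a saddle, does its probability tend to zero?*

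At the collision the cycle is a loop which still attracts an open set, so the phase portrait suggests that the answer is no. This is correct only for loops that attract weakly. At time $t=\log n$ the fluctuations of the urn have size $e^{-t/2}$, while a spiralling trajectory passes the loop at distance about $e^{-(\alpha-\beta)t}$. Strong attraction therefore brings the urn close enough to the loop to be thrown across it.

We make this precise for every network of hyperbolic saddles, with no condition on the eigenvalues (Theorem 2.1). For three colors this removes transversality from the theorem of Benaïm and Hirsch (Corollary 2.3). Some of the new limit sets are neither attractors nor omega limit sets of the flow. Theorem 2.6 answers the question above for nondegenerate collisions with $\alpha-\beta\ne\frac12$, when all other recurrence is hyperbolic.

The general theory does not decide these questions. Polycycles are chain recurrent, so the limit set theorem allows them. They are not normally hyperbolic, so the nonconvergence theorems of Benaïm (1999) and Raimond and Tarrès (2023) do not apply. The shadowing theorems of Benaïm (1996, 1999) require $\alpha<\frac12$ at every saddle.

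Two earlier works are closer in spirit. Pemantle (1991) found a threshold $\frac12$ for the one-sided slope at a touchpoint of a two-color urn, and the mechanism described above is a planar form of his. Bakhtin (2011) followed a diffusion with small constant noise through finitely many saddles. He showed that its distance from the network obeys a recursion of exponents, truncated at the noise level; see also Bakhtin, Chen and Pajor-Gyulai (2022). We borrow this idea. In an urn, however, time spent near a saddle lowers all later noise. This changes the recursion and lets the process keep to one side of a polycycle forever.

*Outline of contents.* §1 collects the results we quote, and §2 states ours. A single passage along a saddle connection is analyzed in §3. The passages are put together in §4.

## 1. Limit sets and martingale estimates

**THEOREM 1.1.** (Benaïm, 1996; Benaïm and Hirsch, 1995b, 1996.) *Almost surely $L$ is a compact connected invariant set on which $\Phi$ is chain recurrent. If $L$ meets an attractor or a repeller, it is contained in it. If equilibria are isolated, each point of $L$ is an equilibrium, is periodic, or lies on a closed chain of orbits connecting equilibria in $L$.*

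**THEOREM 1.2.** (Pemantle, 1990; Benaïm and Hirsch, 1995a; Benaïm, 1999.) *A hyperbolic equilibrium or cycle $\Gamma$ has $\mathbf p(\Gamma)>0$ if and only if it is linearly stable.*

**THEOREM 1.3.** (Haeusler, 1988.) *For a finite martingale difference sequence $\{X_i\}$, the distribution function of $\sum X_i$ differs from the standard normal one by at most*

$$C\Big(\sum EX_i^4+E\Big|\sum E(X_i^2|\mathcal F_{i-1})-1\Big|^2\Big)^{1/5}.$$

Here and below $c,C$ are positive constants that may change from line to line, and $a\asymp b$ means $c\le a/b\le C$. The inequalities of Azuma and Gronwall give the familiar estimate

$$P\Big(\max_{n\le k\le ne^{T}}\|x_k-\Phi_{\log(k/n)}(x_n)\|>(r+C/n)e^{CT}\ \Big|\ \mathcal F_n\Big)\le Ce^{-cnr^2}.\tag{2}$$

We also use *Lévy's lemma*: almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum.

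Finally, every finite sequence of colors has positive probability. Hence at any large time $n$ the urn can be placed, with positive probability, within $O(1/n)$ of any point of a given compact subset of $\operatorname{Int}(\Delta)$.

## 2. Main results

A *network* $K\subset\operatorname{Int}(\Delta)$ consists of finitely many hyperbolic saddles and some orbits joining them, called *edges*. Loops are allowed.

A *side* is a pair $(e,\sigma)$, where $e$ is an edge and $\sigma$ is $+$ (left) or $-$ (right). Trajectories on that side of $e$ leave its terminal saddle along one of the two unstable branches, say $e'$. If $e'$ is an edge, $(e',\sigma)$ is the *successor* of $(e,\sigma)$.

A *circuit* is a periodic sequence of successive sides. Its *support* $\Lambda$ is the closure of the union of its edges. The circuit is *attracting* if some trajectory converges to $\Lambda$ along these sides. It is *slow* if some such trajectory satisfies

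$$\lim_{t\to\infty}e^{t/2}\,d(\Phi_t(x),\Lambda)=\infty.\tag{3}$$

To a saddle with eigenvalues $-\alpha<0<\beta$ attach the map

$$\psi(q)=\frac{\beta q+1}{\alpha}.$$

The *run* from $(e,\sigma)$ follows successive sides and carries a number $q$. This number is $2$ on $e$ and is replaced by $\psi(q)$ at each saddle. The run *lands* on the first later edge where $q\le2$. It may fail to land, either by leaving $K$ or by keeping $q>2$ forever.

A set of edges is *closed* if both runs from each of its members land in it. A *switching class* is a minimal nonempty closed set, no side of whose members belongs to a slow circuit. Its *support* is the closure of the union of the edges traversed by its runs.

**THEOREM 2.1.** *Let $K$ be a network and $\Lambda\subset K$. Then $\mathbf p(\Lambda)>0$ if and only if $\Lambda$ is the support of a slow circuit or of a switching class.*

Outside two borderline cases, slowness can be read from the eigenvalues.

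**PROPOSITION 2.2.** *Let $R=\prod\alpha/\beta$, the product being over one turn of a circuit.*

(a) *If $R<1$ the circuit is not attracting. If $R=1$ it is slow if and only if it is attracting.*

(b) *If $R>1$ the circuit is attracting, and the recursion $q\mapsto\psi(q)$ along it has a unique periodic solution $q^*$. The circuit is slow if $\min q^*>2$ and is not slow if $\min q^*<2$.*

(c) *If $R>1$ and $\min q^*=2$, the circuit is slow if and only if the multiplier $\kappa$ defined after* (10) *exceeds $1$.*

**COROLLARY 2.3.** *Assume that all equilibria and cycles of $F$ are hyperbolic, and let $K$ be the network of all saddles and saddle connections. Then almost surely $L$ is a stable equilibrium, a stable cycle, or the support of a slow circuit or of a switching class. Each of these has positive probability.*

*Proof.* By Theorem 1.1, $L$ is an equilibrium, a cycle, or one of the finitely many invariant subsets of $K$. There are at most countably many cycles. Apply Theorems 1.2 and 2.1. □

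**COROLLARY 2.4.** *Let $\Gamma$ be a network homeomorphic to a circle. Then $\mathbf p(\Gamma)>0$ if and only if some trajectory with omega limit set $\Gamma$ satisfies* (3). *If $\Gamma$ is a single loop, parametrized by the trajectory $\xi(t)$, this happens in exactly the following cases:*

(a) $0<\alpha-\beta<\frac12$;

(b) *$\alpha=\beta$ and the loop is attracting;*

(c) *$\alpha-\beta=\frac12$ and $\int_{-\infty}^{\infty}\big(\operatorname{div}F(\xi(t))+\frac12\big)\,dt>\log(\alpha/\beta)$.*

*Example 2.5.* Any smooth vector field on a disc occurs in an urn with its eigenvalues unchanged. It suffices to shrink it to a small disc about the barycenter $b$ of $\Delta$ and glue it to the field $b-x$.

Take saddles $p,p'$ with $(\alpha,\beta)=(1,1)$ and $(3,1)$ respectively. Suppose an edge $e$ goes from $p'$ to $p$, and both unstable branches of $p$ return to $p'$. There are two circuits. Each attracts an open set, but $q^*=1$ on $e$, so neither is slow.

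Both runs from $e$ carry the values $2,3,\frac43$ and land on $e$. Thus each of the two polycycles has probability zero, while their union has positive probability. This union is not the omega limit set of any point. Nor is it Lyapunov stable, since an unstable branch of $p'$ leaves it.

*Homoclinic bifurcations.* Let $f_\varepsilon(x)$ be $C^\infty$ in $(\varepsilon,x)$. Suppose $F_0$ has a loop $\Gamma_0$ with $\alpha>\beta$, whose separatrices split with nonzero speed in $\varepsilon$. The Andronov–Leontovich theorem (Kuznetsov, 2004, §6.2) gives a neighborhood $\mathcal U$ of $\Gamma_0$ with the following property. For small $\varepsilon$ of one sign, which we take to be positive, $\mathcal U$ contains one saddle, no loop, and a unique cycle $\Gamma_\varepsilon$. This cycle is linearly stable and tends to $\Gamma_0$. For the other sign $\mathcal U$ contains no cycle.

**THEOREM 2.6.** *In this situation, assume that the chain recurrent set of $F_0$ consists of $\Gamma_0$ and finitely many hyperbolic equilibria and cycles. Then, as $\varepsilon\downarrow0$:*

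(a) *If $\alpha-\beta<\frac12$, then $\mathbf p_\varepsilon(\Gamma_\varepsilon)\to\mathbf p_0(\Gamma_0)>0$.*

(b) *If $\alpha-\beta>\frac12$, then*

$$\mathbf p_\varepsilon(\Gamma_\varepsilon)\asymp\Big(\log\frac1\varepsilon\Big)^{-\theta},\qquad \theta=\frac{\log2}{\log\big(1+\frac1{2\beta}\big)}.$$

The exponent has a simple meaning. Until its fluctuations fall below $\varepsilon$, the urn must win a nearly fair coin toss at every turn, and each turn multiplies $\log n$ by about $1+\frac1{2\beta}$.

## 3. Dynamics along a saddle connection

We treat both main theorems at once. For Theorem 2.1 put $\varepsilon=0$. For Theorem 2.6 put $K=\Gamma_0$ and orient the plane so that its circuit is the left side. Constants are uniform in small $\varepsilon\ge0$.

*Strips.* Near each saddle choose positively oriented smooth coordinates $(u,v)$ in which $\{v=0\}$ and $\{u=0\}$ are the local unstable and stable manifolds. We take the chart so small that $K$ meets it only in these axes.

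Let the edge $e$ go from a saddle with eigenvalues $-\alpha',\beta'$ to one with eigenvalues $-\alpha,\beta$. A thin tubular neighborhood of its closure, immersed if $e$ is a loop, has positively oriented coordinates $(s,y)$ such that:

- $e=(0,1)\times\{0\}$;
- $(s,y)=\pm(u,v)$ near $s=0$;
- $(1-s,y)=\pm(v,u)$ near $s=1$.

We let the coordinates vary smoothly with $\varepsilon$, keeping the last two properties. In this *strip* the vector field is

$$\dot s=s(1-s)g(s,y),\qquad \dot y=\lambda(s,y)y+\varepsilon h(s).$$

Here $g>0$, and $h=0$ outside $(s_*,1-s_*)$ for a fixed small $s_*>0$. Put

$$T(s)=\int_{1/2}^s\frac{dr}{r(1-r)g(r,0)},\qquad J(s)=\exp\int_{1/2}^s\lambda(r,0)\,dT(r).$$

Up to additive constants and errors $O(s(1-s))$,

$$\begin{aligned}T&=\tfrac1{\beta'}\log s,&\log J&=-\alpha'T&&\text{near }s=0,\\ T&=-\tfrac1\alpha\log(1-s),&\log J&=\beta T&&\text{near }s=1.\end{aligned}\tag{4}$$

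When the urn is at $(s_n,y_n)$, define

$$t_n=\log n-T(s_n),\qquad w_n=y_n/J(s_n),\qquad W_n=e^{t_n/2}w_n.$$

Thus $t_n$ and $w_n$ estimate the logarithmic time and the place at which the urn crosses $s=\frac12$, and $W_n$ measures that place in units of the noise.

Let $Q(s,y)>0$ be the conditional variance of the $y$-component of $U_{n+1}$, and put

$$\mu(s)=\int_s^1\frac hJ\,dT,\qquad V(s)=\int_s^1\frac{Q(\cdot,0)e^{-T}}{J^2}\,dT.$$

In Theorem 2.6, $\mu(0)$ at $\varepsilon=0$ is the speed of splitting, so $\mu(0)\ge c$ for small $\varepsilon$.

*One passage.* Fix $\gamma<\frac12$ with $\gamma(1+\beta/\alpha)>\frac12$ at every saddle. The state at a stopping time $N$ is an *entry* if $s_*/2\le s_N\le1-s_*$. It is a *corner* if $N^{-\gamma}\le s_N\le s_*$ and $s_N/2\le|y_N|\le2s_N$. Write

$$t=t_N,\qquad z=|y_N|+\varepsilon+1/N,\qquad V=V(s_N),\qquad m=e^{t/2}\big(w_N+\varepsilon\mu(s_N)\big).$$

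Note that $t\asymp\log N$. An entry or corner is *admissible* if $z$ is below a small constant, and either $\varepsilon e^{t/2}\le1$, or both $y_N\ge0$ and $s_N\le s_*$.

The passage ends at the first time $\nu\ge N$ with $1-s_\nu\le\max(|y_\nu|,e^{-\gamma t})$. It is *quiet* if $|m|\ge e^{\sqrt t}$ and *noisy* otherwise.

**LEMMA 3.1.** *Start from an admissible state. There is a random variable $Z$, conditionally standard normal, such that the following hold outside an exceptional event of conditional probability at most $Ce^{-\sqrt t}$:*

(a) *$|Z|\le t^{1/3}$, $\nu\le N^C$, and $|y_n|+|t_n-t|\le Cz^c$ for $N\le n\le\nu$.*

(b) *If the passage is quiet, $W_\nu=m\,(1+O(z^c+e^{-\sqrt t/2}))$. When $\varepsilon=0$ this holds for every $W_n$, $N\le n\le\nu$.*

(c) *If the passage is noisy, $V\asymp1$ and $W_\nu=m+\sqrt V Z+O(e^{-ct})$.*

(d) *$|W_\nu|\ge e^{-\sqrt t}$, $|y_\nu|\ge\nu^{-\gamma}$, and $1-s_\nu=|y_\nu|+O(1/\nu)$.*

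*Both $Z$ and the exceptional event are determined by an auxiliary uniform variable and the draws up to a stopping time $\tau\le N^C$. Outside that event, $\tau=\nu$.*

*Proof. Step 1: increments.* Write $\bar s=s(1-s)$. By (1),

$$s_{n+1}-s_n=\frac{\bar s_ng+\xi_{n+1}}n+O(n^{-2}),\qquad y_{n+1}-y_n=\frac{\lambda y_n+\varepsilon h+\zeta_{n+1}}n+O(n^{-2}),$$

where $\xi,\zeta$ are bounded martingale differences. Define $\Pi_N=1$ and

$$\Pi_{n+1}=\Pi_n\Big(1+\frac{\lambda(s_n,y_n)}n\Big)\frac{J(s_n)}{J(s_{n+1})}.$$

Variation of constants gives

$$\frac{w_n}{\Pi_n}=w_N+M_n+\sum_{k=N}^{n-1}\frac{\varepsilon h(s_k)+O(1/k)}{kJ(s_k)\Pi_k},\qquad M_n=\sum_{k=N}^{n-1}\frac{\zeta_{k+1}}{kJ(s_k)\Pi_k}.\tag{5}$$

The first and second derivatives of $T$ and $\log J$ are $O(\bar s^{-1})$ and $O(\bar s^{-2})$. Hence, while $n\bar s_n$ is large, each increment of $t_n$ and of $\log\Pi_n$ is a martingale difference of size $O(1/(n\bar s_n))$ plus a remainder

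$$O\big(|y_n|/n+(n\bar s_n)^{-2}\big).\tag{6}$$

*Step 2: the urn stays in the strip.* Put $a=\alpha/(4\alpha+4\beta)$. Let $\tau$ be the first $n\ge N$ at which $n=\nu$ or one of the following fails:

$$|t_n-t|\le1,\qquad|\log\Pi_n|\le1,\qquad |y_n|+\sum_{k=N}^{n-1}|y_k|/k\le z^a.\tag{7}$$

For $n\le\tau$ we have $T(s_n)=\log n-t+O(1)$. By (4) and the definition of $\nu$, it follows that $\tau\le N^C$, that $\bar s_n\ge cn^{-\gamma}$, and that

$$J(s_n)\asymp J_n:=\max\{(e^t/n)^{\alpha'},(n/e^t)^\beta\}.$$

In particular $\sum(n\bar s_n)^{-2}\le CN^{2\gamma-1}$.

Apply Azuma's inequality to the stopped martingales, with a union bound over $n\le N^C$. Outside an event of probability $C/N$, for all $n\le\tau$:

- the martingale parts of $t_n-t$ and $\log\Pi_n$ are at most $N^{\gamma-1/2}\log N$ in absolute value;
- $|M_n|\le N^{-1/2}\log N$;
- $J_n|M_n|\le N^{-1/2}\log N$ if $n\le e^t$.

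The last bound uses $J_k\ge J_n$ for $k\le n\le e^t$. For $n\le e^t$, (5) now gives

$$|y_n|\le Cz(N/n)^{\alpha'}+C\varepsilon\mathbf 1_{\{n\ge ce^t\}}+CN^{-1/2}\log N.$$

For $n\ge e^t$ it gives $|w_n|\le Cz^{1/3}$. Since also $|y_n|\le C(1-s_n)$, we get

$$|y_n|\le C\min\{z^{1/3}(n/e^t)^\beta,(e^t/n)^\alpha\}.$$

So the third quantity in (7) is $O(z^{4a/3})$, and by (6) the first two are $O(z^c)$. Therefore $\tau=\nu$, and the path estimates in (a) hold.

We have $\sum_{k\ge N}(kJ_k)^{-2}\asymp e^{-t}V$. In (5), compare the sum containing $h$ with its integral, and apply the Cauchy–Schwarz inequality to the remainder. This yields

$$W_\nu=(1+O(z^c))\Big(m+e^{t/2}M_\nu+O\big(z^c\varepsilon e^{t/2}+\sqrt{V/N}\big)\Big).\tag{8}$$

When $\varepsilon=0$ the same holds at every $n\le\nu$.

*Step 3: the size of the noise.* Admissibility gives $e^{t/2}(|w_N|+\varepsilon)\le C(1+|m|)$. For an entry, $V\asymp1$. For a corner, put

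$$A=e^{-T(s_N)/2}/J(s_N)\asymp s_N^{(\alpha'-1/2)/\beta'}.$$

Then $c\le V\le Ct(1+A^2)$. Since $e^{t/2}|w_N|=\sqrt N|y_N|A$, we also have $A\le CN^{\gamma-1/2}(1+|m|)$.

By Azuma's maximal inequality, $\max_{n\le\tau}e^{t/2}|M_n|\le t^{1/3}\sqrt V$ outside an event of probability $2\exp(-ct^{2/3})$. For a quiet passage this bound is $O(e^{-\sqrt t/2}|m|)$, so (8) proves (b). In that case we take $Z$ independent of the urn.

*Step 4: noisy passages.* For a noisy corner, $A\le N^{-c}$. As $s_N\ge N^{-\gamma}$, this forces $\alpha'\ge\frac12+c$ and $s_N\le N^{-c}$. Thus every noisy passage has $V\asymp1$ and $z\le N^{-c}$.

Consider $G=e^{t/2}M_\tau/\sqrt V$. Its increments are $O(N^{-1/2})$, and the sum of their conditional variances is always bounded. On the event of Step 2 we have $T(s_k)=\log k-t+O(z^c)$, so comparison with an integral shows that this sum is

$$\frac{1}V\int_{s_N}^{s_\nu}\frac{Q(\cdot,0)e^{-T}}{J^2}\,dT+O(z^c)=1+O(z^c).$$

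By Theorem 1.3, the distribution function of $G$ is within $Ce^{-ct}$ of the normal one. Let $Z$ be the randomized normal quantile transform of $G$. On $\{|Z|\le t^{1/3}\}$ the normal density within distance $1$ of $Z$ is at least $c\exp(-t^{2/3})$, and so $G-Z=O(e^{-ct})$. With (8) this proves (c).

*Step 5: the end of the passage.* In a noisy passage, $|m+\sqrt VZ|\le2e^{-\sqrt t}$ has probability $O(e^{-\sqrt t})$. We add this event to the exceptional one. Then $|W_\nu|\ge e^{-\sqrt t}$ in all cases.

If $|y_\nu|\le e^{-\gamma t}$, then (4) would give $|w_\nu|\le Ce^{-\gamma(1+\beta/\alpha)t}$. By the choice of $\gamma$, this contradicts the bound on $W_\nu$. Since $\nu\ge e^t$ and steps are $O(1/\nu)$, (d) follows. □

*Itineraries.* Call the end of a passage a *checkpoint*, and call it quiet or noisy according to that passage. Starting from an admissible entry, number the checkpoints $k=0,1,\dots$. From now on $e_k,t_k,w_k,W_k$ denote the values at checkpoint $k$, and $m_k,V_k,Z_k$ belong to the passage ending there. Put

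$$\sigma_k=\operatorname{sign}W_k,\qquad D_k=\log(1/|w_k|),\qquad q_k=t_k/D_k.$$

At a checkpoint the coordinates of the next strip are $(|y|,\sigma_k(1-s))$. By (d) this is a corner, and it is admissible if $D_k$ exceeds a large constant $D_*$.

If the next unstable branch is not an edge, we apply Steps 1 and 2 in the chart $\pm(u,v)$, stopping when $s\ge s_*$. Outside an exceptional event of probability $C/N$, the urn arrives within $O(z^c)$ of the point $(s_*,0)$ of that branch. We call this an *exit*.

The *itinerary* stops at an exit, at an exceptional event, or when $D_k<D_*$.

Let $r=|y|$ at checkpoint $k$, and let $-\alpha,\beta$ be the eigenvalues of the nearby saddle. Up to constants and errors $O(r)$, (4) shows that the change of strip adds $(\frac1\alpha+\frac1\beta)\log\frac1r$ to $t$. It also changes $\log(1/|w|)$ from $(1+\frac\beta\alpha)\log\frac1r$ to $(1+\frac\alpha\beta)\log\frac1r$.

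In particular $t_{k+1}=t_k+D_k/\beta+O(1)\ge t_k+1$. Hence *the probability that an itinerary ever meets an exceptional event tends to zero as its starting time tends to infinity.*

Now let $\varepsilon=0$ and $\eta_k=e^{-cD_k}+e^{-\sqrt{t_k}/2}$. There are constants $b',b''$, depending on the side, such that

$$\begin{aligned}t_{k+1}&=t_k+D_k/\beta+b'+O(\eta_k),\\ \tfrac12t_{k+1}-\log|m_{k+1}|&=(\alpha/\beta)D_k+b''+O(\eta_k).\end{aligned}\tag{9}$$

Moreover $m_{k+1}$ has sign $\sigma_k$. After a quiet passage the second line is also the value of $D_{k+1}$, and $\sigma_{k+1}=\sigma_k$.

Apply $j$ successive maps $(t,D)\mapsto(t+D/\beta,\alpha D/\beta)$ to $(2,1)$. Call the result $(t',D')$, and put $S=t'/2-D'$. The ratio $t'/D'$ is the image of $2$ under the corresponding maps $\psi$, and $S$ has the sign of $t'/D'-2$. These linear maps fix $(1,0)$. So, for bounded $j$, if the intermediate checkpoints are quiet, then

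$$m_{k+j}=W_k\exp\big(SD_k+b+O(\eta_k)\big),\tag{10}$$

with $b$ depending only on the side and on $j$.

On a circuit with $R>1$ and $\min q^*=2$, call the positions where $q^*=2$ *critical*. Between consecutive critical positions, $S=0$. We define $\kappa$ as the product of the corresponding factors $e^b$ over one turn.

*Proof of Proposition 2.2.* For a trajectory of $F$, replace $\log n$ by flow time and end each passage when $1-s=|y|$. The derivatives of $t$ and $\log|w|$ are $O(|y|)$. The argument of Step 2 therefore gives (9) and (10), with $W$ in place of $m$ and $\eta_k=e^{-cD_k}$.

During passage $k$, the quantity in (3) is comparable to $|W_k|e^{T/2}J$. By (4), it is at least $c|W_k|$ for $s\ge\frac12$. For $s\le\frac12$ it is monotone up to constants, and so at least $c\min(|W_{k-1}|,|W_k|)$. At $s=\frac12$ it is comparable to $|W_k|$. Thus (3) is equivalent to $|W_k|\to\infty$.

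One turn changes $D$ to $RD+O(1)$, which settles attraction when $R\ne1$. Along a converging trajectory, $q_{k+1}=\psi(q_k)(1+o(1))$. If $R>1$, the composition of the maps $\psi$ over a turn is a contraction, so $q_k$ approaches $q^*$. If $R=1$, it is a positive translation, so $q_k\to\infty$. Since $\log|W_k|=D_k(q_k/2-1)$, we obtain (a) and (b).

In case (c), each turn multiplies $W$ at a critical position by $\kappa$, up to summable relative errors. At the other positions $|W_k|\to\infty$. □

## 4. Proofs of main theorems

Until the proof of Theorem 2.6 we take $\varepsilon=0$. At a noisy checkpoint, $e^{-2\sqrt{t_k}}\le|W_k|\le e^{2\sqrt{t_k}}$, so $q_k=2+O(t_k^{-1/2})$. Considering quiet and noisy passages separately in (9), we obtain

$$q_{k+1}=\max\{2,\psi(q_k)\}\,\big(1+O(D_k^{-1/2})\big).\tag{11}$$

Call $q\mapsto\max\{2,\psi(q)\}$ the *truncated recursion*. Its composition $\Psi$ over a turn of a circuit is nondecreasing. It is a contraction if $R>1$, and satisfies $\Psi(q)\ge q+c$ if $R\le1$. Two consequences will be used repeatedly.

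(I) If an itinerary follows a circuit forever and $D_k\to\infty$, then $q_k\to\infty$ when $R\le1$. When $R>1$, $q_k$ approaches the periodic solution of the truncated recursion.

(II) Suppose $R>1$, $q_k$ is bounded and $t_k$ is large. Up to and including the next change of sign, $q_{k+j}$ is within $O(t_k^{-1/2})$ of the truncated recursion started at $q_k$, and $D_{k+j}\asymp t_{k+j}$. This follows by induction, since the errors in (11) are $O(t_k^{-1/2})$ while $q$ stays bounded.

**LEMMA 4.1.** *Let $D_*$ be large. If $k$ and $k+j$ are consecutive noisy checkpoints and $t_k$ is large, then the edges $e_k,\dots,e_{k+j}$ form a succession of runs of sign $\sigma_k$, the last of which lands on $e_{k+j}$.*

*Proof.* Let $q^i$ be the truncated recursion started at $2$ on $(e_k,\sigma_k)$. We must show that $q^j=2$. For a bounded number of steps, (11) gives $q_{k+i}=q^i+o(1)$. This suffices if the side is not on a circuit, because the successor map is injective and the side then leaves $K$ in a bounded number of steps.

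On a circuit with $R>1$, the approximation holds up to $i=j$ by (II). By monotonicity $q^i$ lies below the truncated periodic solution. If that solution takes the value $2$, then $q^i$ merges with it. Otherwise $q^i$ converges to a periodic sequence above $2$. In both cases the values $q^i\ne2$ stay away from $2$, so $q^j=2$.

If $R\le1$, then $q^i\to\infty$. Choose $B$ so that a turn started at $q\ge B$ has all its values at least $4$. After a bounded number of turns $q_{k+i}$ exceeds $B$. For $D_*$ large, (11) and $\Psi(B)\ge B+c$ keep it above $B$ after each further turn, and above $3$ in between. No noisy checkpoint can occur there. □

Let $\mathcal E$ be the event that a given itinerary never stops and $D_k\to\infty$. On $\mathcal E$, Lemma 3.1(a) shows that $L$ is the closure of the union of the edges used infinitely often.

**LEMMA 4.2.**

(a) *Almost surely on $\mathcal E$, if $\sigma_k$ is eventually constant, the circuit eventually followed is slow.*

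(b) *The support of a slow circuit has positive probability.*

(c) *Suppose a slow circuit of sign $\sigma$ has $\min q^*=2$, and let $B$ be large. From a sufficiently late checkpoint at a critical position with $\sigma W_k\in[B,B+1]$, the itinerary follows the circuit forever with probability at least $\frac12$.*

*Proof. Case $R<1$.* By (I), an itinerary as in (a) is eventually quiet. Each turn then changes $D$ to $RD+O(1)$, contradicting $D_k\to\infty$.

*Case $R>1$, $\min q^*<2$.* The truncated periodic solution differs from $q^*$, so $\psi(q)<2$ at one of its positions. By (I) and (9), $m_k\to0$ along a subsequence. Lemma 3.1(c) and Lévy's lemma then give infinitely many changes of sign.

*Case $R>1$, $\min q^*>2$.* Place the urn at a late entry with $\sigma y_N\sim N^{-1/q^*}$. By (II), barring exceptional events, $q_k$ stays near $q^*$. So all passages are quiet and $D_k\to\infty$.

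*Case $R>1$, $\min q^*=2$.* By (I) or (II) we may assume that $q_k$ is close to $q^*$ until the sign changes. The checkpoints at noncritical positions are then quiet. Let $Y_i$ be the value of $\sigma W$ at the $i$th critical position. After multiplying the $Y_i$ by suitable periodic positive constants, (10) and Lemma 3.1 give

$$Y_{i+1}=\bar\kappa\,Y_i\,(1+O(\delta_i))+v_iZ_i'+O(\delta_i)\qquad\text{while }Y_i>0.$$

Here $\bar\kappa$ is a positive root of $\kappa$, the $v_i\asymp1$ are predictable, and the $Z_i'$ are conditionally standard normal. The errors are $\delta_i=\exp(-\frac12\sqrt{t+i})$, where $t$ is the value at the first critical position. In a quiet passage the Gaussian term is absorbed by the error.

Suppose $\kappa\le1$. The products $a_i=\prod_{l<i}(1+C\delta_l)$ are bounded, and

$$Y_i/a_i\le Y_0+C+\sum_{l<i}v_lZ_l'/a_{l+1}.$$

The sum can be represented as a Brownian motion sampled at times whose gaps are bounded above and below. Its lower limit is therefore $-\infty$, and $Y_i$ cannot stay positive. This proves (a).

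Suppose $\kappa>1$, and fix $1<\kappa_1<\bar\kappa$. For large $B$, the event that $|Z'_i|\le(i+1)\sqrt B$ for all $i$ has probability at least $\frac34$. On it, for large $t$ and barring exceptional events, induction gives $Y_i\ge Y_0\kappa_1^i$. This proves (c). Starting from a late entry with $|m|\le1$ gives (b).

*Case $R=1$.* Let $\pi$ be the return map of the flow on the half transversal $s=\frac12$, $\sigma y>0$ of one edge, in the coordinate $|y|$. Its return time is comparable to $\log(1/|y|)$. By (9), the integral of $\operatorname{div}F$ over a turn is

$$\sum(\beta-\alpha)D_k/\beta+O(1)=\sum(D_k-D_{k+1})+O(1)=O(1).$$

Liouville's formula gives $C_1^{-1}\le\pi'\le C_1$ for some $C_1$.

Let $n_j$ be the successive times at which the urn crosses the transversal, and put $d_j=\sigma y_{n_j}$. Fix a small $a>0$. If $d_j$ is small and $d_j\ge n_j^{-a}$, then (2) shows that, outside an event of conditional probability $C/n_j$, the urn follows the flow for a turn and

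$$|d_{j+1}-\pi(d_j)|\le n_j^{-1/3}.\tag{12}$$

In the situation of (a), (I) and Lemma 3.1(b) give $d_j=n_j^{-o(1)}$. So (12) holds eventually. Also $d_j\to0$ and $n_{j+1}/n_j\to\infty$. If the circuit were not attracting, there would be arbitrarily small $d>0$ with $\pi(d)\ge d$. For these,

$$(d_j-d)^+\le C_1(d_{j+1}-d)^++C_1n_j^{-1/3}.$$

Iterating and letting $d\to0$ gives $d_j=O(n_j^{-1/3})$, a contradiction. So the circuit is attracting, and hence slow.

Conversely, suppose it is attracting. Then $\pi(d)<d$ on an interval $(0,d_*]$. Shrink $d_*$ until every return time exceeds $a^{-1}\log(4C_1)$. Place the urn at a late crossing with $d_0\in[d_*/2,d_*]$. By induction, with probability at least $\frac12$, both (12) and $n_j^{-a}\le d_j\le d_*$ hold for all $j$. Then $\limsup d_j\le\pi(\limsup d_j)$, so $d_j\to0$. □

*Proof of Theorem 2.1.* On $\{L\subset K\}$, Theorems 1.1 and 1.2 show that $L$ almost surely contains an edge. Start an itinerary at the first entry after time $j$ with $|y|\le1/j$. An exit, or a checkpoint with $D_k<D_*$, puts the urn at a fixed positive distance from $K$. Exceptional events have probability $o(1)$. Hence $P(\{L\subset K\}\setminus\mathcal E)\to0$ as $j\to\infty$, and it is enough to identify $L$ on $\mathcal E$.

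If the sign changes finitely often, Lemma 4.2(a) applies. Suppose it changes infinitely often. Let $\mathcal C$ be the set of edges $e$ for which $m_k$ is bounded along an infinite sequence of checkpoints with $e_k=e$. We show that $\mathcal C$ is a switching class with support $L$.

Consider a late checkpoint with $|W_k|\le2$. It is noisy, and another noisy checkpoint follows. By Lemma 4.1 the run from $(e_k,\sigma_k)$ lands, and the checkpoints before its landing are quiet. By (10), with $S\le0$, the itinerary arrives there with $|m|\le C$.

Such checkpoints occur infinitely often. Indeed, a change of sign at $k$ requires a noisy passage with

$$X:=\sigma_{k-1}(m_k+\sqrt{V_k}Z_k)\le1.$$

Conditionally, $X$ is normal with nonnegative mean and variance comparable to $1$, so $P(X\le1)\le CP(|X|\le1)$. Lévy's lemma gives the claim. It follows that $\mathcal C\ne\emptyset$.

By Lévy's lemma again, for every $e\in\mathcal C$ and every open interval $I$ there are infinitely many $k$ with $e_k=e$ and $W_k\in I$. Take $I=(0,1)$ and $I=(-1,0)$. We see that $\mathcal C$ is closed and that each of its runs is traversed infinitely often.

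Let $\mathcal C'\subset\mathcal C$ be a minimal nonempty closed set. After a late noisy checkpoint in $\mathcal C'$, all noisy checkpoints lie in $\mathcal C'$, by Lemma 4.1. Thus $\mathcal C=\mathcal C'$, and $L$ is its support.

Suppose a side of a member of $\mathcal C$ lay on a slow circuit. The truncated recursion along that circuit returns to $2$ infinitely often, so $R>1$ and $\min q^*=2$. Started at $2$, this recursion stays below $q^*$, so the critical edges belong to $\mathcal C$. The situation of Lemma 4.2(c) therefore occurs infinitely often. By Lévy's zero–one law the sign is eventually constant, a contradiction. This proves necessity.

For sufficiency, slow circuits are covered by Lemma 4.2(b). Let $\mathcal C_1$ be a switching class, and place the urn at a late entry on one of its edges with $|m|\le1$. All sides of members of $\mathcal C_1$ lie on circuits with $R>1$. By Lemma 4.1 and (II), barring exceptional events, $\mathcal E$ occurs and every noisy checkpoint lies in $\mathcal C_1$. None of these circuits is slow, so the sign changes infinitely often. The class $\mathcal C$ found above is contained in $\mathcal C_1$, and hence equals it. □

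*Proof of Corollary 2.4.* In a circle, one of the two runs from each edge leaves the network immediately. So there is no switching class. A trajectory with omega limit set $\Gamma$ eventually follows a circuit, and the first assertion follows.

For a loop with $\alpha>\beta$ we have $q^*=1/(\alpha-\beta)$. It remains to compute $\kappa$ when $\alpha-\beta=\frac12$. The change of strip preserves $|y|$ at the checkpoint of a trajectory, so

$$\log\kappa=\lim_{r\to0}\int_r^{1-r}\big(\lambda(s,0)+\tfrac12\big)\,dT(s).$$

On the loop, the divergence in strip coordinates is $\lambda+\partial_s(\bar sg)$. The integral of the second term tends to $\log(\alpha/\beta)$. The Jacobian of the chart has the same value at both ends, so the change of coordinates contributes nothing in the limit. Hence

$$\log\kappa=\int\big(\operatorname{div}F+\tfrac12\big)\,dt-\log(\alpha/\beta).\qquad\square$$

*Preparations for Theorem 2.6.* A negative checkpoint now leads to an exit. After a positive one, the change of strip gives

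$$m_{k+1}\asymp W_k\exp\Big(\frac{\frac12-\alpha+\beta}{\beta}D_k\Big)+\varepsilon\exp\Big(\frac{t_k+D_k/\beta}2\Big).\tag{13}$$

Here the eigenvalues are those of $F_\varepsilon$.

Let $\mathcal O=\{s_*<s<1-s_*,\ |y|<z_1\}$. We choose $D_*$ large, then $z_1$ small, and consider late times and small $\varepsilon$. An admissible entry with $|y|<z_1$ has $D_0\ge D_*$. Since $\alpha>\beta$ and

$$|w_{k+1}|\le C(w_k^{\alpha/\beta}+\varepsilon)+e^{-t_{k+1}/3},$$

the inequality $D_k\ge D_*$ persists. If the itinerary never stops, the urn stays in $\mathcal U$. Then $L=\Gamma_\varepsilon$ almost surely, by Theorems 1.1 and 1.2.

From a stopping time $n$, cut time into blocks of logarithmic length $1$. A block is *faulty* if during it the urn strays more than $\delta$ from the $F_0$-trajectory through its position at the start of the block. For fixed $\delta$ and small $\varepsilon$, (2) bounds the conditional probability that block $j$ is faulty by $C\exp(-cne^j)$.

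Let $\mathcal V$ be a complete Lyapunov function for $F_0$ (Conley, 1978). It is continuous, constant on each component of the chain recurrent set, and strictly decreasing along all other orbits. For all but finitely many levels $a$, $\Phi_1$ maps $\{\mathcal V\le a\}$ into $\{\mathcal V<a\}$. Given finitely many such levels and a small enough $\delta$, none can be crossed upward between the endpoints of a block unless the block is faulty.

The exit point has a smaller value of $\mathcal V$ than $\Gamma_0$. So *after an exit, convergence to $\Gamma_\varepsilon$ requires a faulty block.*

**LEMMA 4.3.** *For large $n$ and small $\varepsilon$, from any state at time $n$, the first time $N\ge n$ in $\mathcal O$ satisfies*

$$E\big[(\log N)^\theta;\,N<\infty\big]\le C(\log n)^\theta.$$

*Proof.* Each unstable equilibrium or cycle, including the saddle of $\Gamma_0$, has a small neighborhood $B'$ carrying a smooth submersion $\varphi$ with

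$$\langle\varphi,D\varphi\,F_\varepsilon\rangle\ge c\|\varphi\|^2.$$

At a saddle take the unstable coordinate, and at a source take adapted linear coordinates. At a cycle take a transverse coordinate, rescaled so that its expansion rate is constant on the cycle.

We claim that, for some $C_2$, the probability of staying in $B'$ from time $n$ to time $n^{C_2}$ tends to zero uniformly. Put $X_k=\sqrt k\,\|\varphi(x_k)\|$. Inside $B'$, Taylor's formula gives

$$E(X_{k+1}^2-X_k^2|\mathcal F_k)\ge c/k.$$

By optional stopping, with probability $1-o(1)$ the urn leaves $B'$ or reaches $X_k\ge(\log n)^{1/4}$ before time $n^2$.

While $X_k$ exceeds a large constant, Taylor's formula also shows that $k^{c}/\|\varphi(x_k)\|$ is a supermartingale, and hence so is $1/X_k$. The latter shows that $X_k$ returns to that constant with probability $o(1)$. The former bounds the probability of staying in $B'$ until time $n^{C_2}$, without such a return, by $Cn\,(n^2/n^{C_2})^c$. This proves the claim.

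Take the sets $B'$ disjoint. Choose smaller open neighborhoods $B$ such that the closure of $\Phi_{[0,1]}(B)$ lies in $B'$. We may assume $s_*$ was chosen so that these and $\mathcal O$ cover $\Gamma_0$. Let $A$ be a small neighborhood of the stable equilibria and cycles, from which $\mathcal O$ cannot be reached without a faulty block.

Outside $A$, $\mathcal O$ and the sets $B$, the map $\Phi_1$ lowers $\mathcal V$ by a fixed amount. Use finitely many levels whose gaps are much smaller than this amount. Without faulty blocks, only a bounded number of block endpoints can then lie outside all these sets.

Suppose no endpoint with logarithmic time in $[t,C_3t]$ lies in $A\cup\mathcal O$, where $C_3$ is large. Then either some block is faulty, or the urn stays in a single $B'$ throughout one of a bounded number of prescribed intervals $[n',n'^{C_2}]$. This has conditional probability $o(1)$ as $t\to\infty$.

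With $t=\log n$, apply this to the $l$ consecutive windows between $C_3^lt$ and $C_3^{2l}t$. We obtain

$$P(C_3^{2l}t<\log N<\infty)\le o(1)^l+C\exp\big(-c\,e^{C_3^lt}\big).$$

Multiplying by $(C_3^{2l+2}t)^\theta$ and summing over $l$ proves the lemma. □

*Proof of Theorem 2.6(a).* Corollary 2.4 gives $\mathbf p_0(\Gamma_0)>0$.

The law of finitely many draws is continuous in $\varepsilon$. By (2), an urn close to a stable orbit of $F_0$ at a late time converges to the continuation of that orbit with probability close to $1$, uniformly in small $\varepsilon$. So the probabilities of these continuations are lower semicontinuous at $\varepsilon=0$. There they sum to $1-\mathbf p_0(\Gamma_0)$. Hence $\limsup\mathbf p_\varepsilon(\Gamma_\varepsilon)\le\mathbf p_0(\Gamma_0)$.

For the other inequality, fix $a\in(\alpha-\beta,\frac12)$. When $\varepsilon=0$ and $L=\Gamma_0$, (I) gives $q_k\to1/(\alpha-\beta)$. By Lemma 3.1(b), the urn then has arbitrarily late entries with

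$$s_*/2<s_N<s_*,\qquad N^{-a}<y_N<z_1.\tag{14}$$

Start from such an entry, with any small $\varepsilon\ge0$. Barring exceptional events, $W_0\ge e^{\sqrt{t_0}}$. By (13), $m_{k+1}\ge cW_ke^{cD_k}$, whereas $\sqrt{t_{k+1}}-\sqrt{t_k}\le CD_k/\sqrt{t_k}$. Inductively all passages are quiet and $W_k\ge e^{\sqrt{t_k}}$. So for $\varepsilon>0$ we have $L=\Gamma_\varepsilon$ with probability $1-o(1)$ as $N\to\infty$, uniformly in $\varepsilon$.

The probability of meeting the open conditions (14) between two fixed times is lower semicontinuous in $\varepsilon$. Therefore $\liminf\mathbf p_\varepsilon(\Gamma_\varepsilon)\ge\mathbf p_0(\Gamma_0)$. □

*Proof of Theorem 2.6(b).* Put $H=2\log(1/\varepsilon)$ and $\ell=1+\frac1{2\beta}$, so that $\ell^\theta=2$. At a noisy checkpoint, $D_k=t_k/2+O(\sqrt{t_k})$. If it is positive and $t_k\le CH$, then (13) and the change of strip give

$$t_{k+1}=\ell\,t_k\big(1+O(t_k^{-1/2})\big),\qquad 0<m_{k+1}\le Ce^{-ct_k}+Ce^{(t_{k+1}-H)/2}.\tag{15}$$

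The variation of $\beta$ with $\varepsilon$ is absorbed in the error. The relative errors are summable, so $t_{k+j}\asymp\ell^jt_k$ along consecutive checkpoints of this kind.

*Lower bound.* Place the urn, at a fixed large time $N$, at an entry with $s_*/2<s_N<s_*$ and $0<y_N\le C/N$. This has probability bounded below as $\varepsilon\to0$, and the first passage is noisy.

Every passage has $m>0$. So it ends without exception and with positive sign with conditional probability at least $\frac12-Ce^{-\sqrt t}$.

Call a passage *safe* if $\varepsilon e^{t/2}\ge t$. A safe passage has $m\ge ct$, so it cannot change the sign outside the exceptional event. All later passages are safe, and so is every passage with $t\ge2H$. By (15), the unsafe passages are noisy, and there are at most $\log_\ell H+C$ of them. Hence the itinerary never stops with probability at least $c\,2^{-\log_\ell H}=cH^{-\theta}$.

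*Upper bound.* Fix a large $n_1$ and put

$$\Theta=\sup_{n\ge n_1,\ x\in\Delta}\frac{P_{(x,n)}(L=\Gamma_\varepsilon)}{(\log n)^\theta}\le1,$$

where $P_{(x,n)}$ is the law of the urn started from $x$ at time $n$. We claim that from a state in $\mathcal O$ at time $N\ge n_1$,

$$P(L=\Gamma_\varepsilon)\le C\Big(\frac{\log N}H\Big)^\theta+o(1)\,\Theta.\tag{16}$$

Here $o(1)$ refers to $n_1\to\infty$ and is uniform in $\varepsilon$. We may assume that $\log N$ is at most a small multiple of $H$, since otherwise (16) is trivial. The entry is then admissible.

As long as the initial checkpoints are quiet and positive, and $t_{k+1}\le H/2$, (13) gives

$$0<\log W_{k+1}\le\log W_k-c\,(t_{k+1}-t_k).$$

We have $\log W_0\le t_0/2$ and always $t_{k+1}\le Ct_k$. So the itinerary either stops or reaches a noisy checkpoint while $t_k\le C\log N$.

By (15), to continue forever it must then survive at least $\log_\ell(H/\log N)-C$ further passages with $t\le H/2$. Each has $m=O(e^{-ct})$, and so is survived with conditional probability at most $\frac12+Ce^{-ct}$. This gives the first term of (16).

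If the itinerary stops, convergence to $\Gamma_\varepsilon$ requires an exceptional event, or a faulty block after an exit. An exceptional event in a passage with parameter $t$ has probability at most $Ce^{-\sqrt t}$ and is determined by time $e^{Ct}$. By the strong Markov property it contributes at most $Ce^{-\sqrt t}t^\theta\Theta$. Likewise, a faulty block starting at time $n'$ contributes at most $Ce^{-cn'}(\log n')^\theta\Theta$. These contributions sum to $o(1)\Theta$, which proves (16).

An urn converging to $\Gamma_\varepsilon$ must enter $\mathcal O$. For $n_1$ large, Lemma 4.3 and (16) therefore give $\Theta\le CH^{-\theta}+\Theta/2$. So $\Theta\le CH^{-\theta}$. Conditioning on the state at time $n_1$ completes the proof. □
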